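# The Memory Cost of Going Beyond CVaR: Tight Bounds on State Augmentation for Static Spectral Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that optimizes a static risk measure of its discounted return has to remember part of its past. Algorithms for CVaR add one variable to the state, while algorithms for general Spectral Risk Measures (SRM) add two. We prove that this difference is intrinsic and determine its cost. Let $\varepsilon$ be the accuracy, $H$ the effective horizon, and $K=\min\{H,\varepsilon^{-2}\}$. For every bounded spectrum outside the Mean-CVaR family, $\Theta(K^{3/2}/\varepsilon)$ memory states are necessary and sufficient for $\varepsilon$-optimality in all finite MDPs. This is $K$ times what Mean-CVaR requires. Uniformly over horizons, every SRM with a bounded spectrum therefore needs $0$, $2\log_2(1/\varepsilon)$ or $4\log_2(1/\varepsilon)$ bits, up to an additive constant. The last amount also suffices to approximate the entire return distribution of any policy, so a mixture of two CVaRs is already as demanding as any Wasserstein-Lipschitz objective. The lower bound holds for arbitrary randomized memory updates. It rests on a local limit theorem for finite-state trackers, which we obtain from a parabolic Calderón–Zygmund estimate.

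## 1. Introduction

A risk-neutral agent in a Markov Decision Process (MDP) can act optimally from the current state alone. An agent with a static risk measure generally cannot, because the value of a gamble depends on what has already been earned. The usual remedy is to augment the state with a summary of the history. The size of this summary multiplies the size of every table on which the agent plans or learns.

For the Conditional Value-at-Risk (CVaR), the summary is a single remaining budget (Bäuerle & Ott, 2011). For a Spectral Risk Measure (SRM), which mixes CVaRs at several levels, it is the pair $(s,c)$ of accumulated reward and accumulated discount (Bäuerle & Glauner, 2021). Moghimi & Ku (2025) build their distributional algorithm QR-SRM on this pair. They single out the one-variable summary as the property that sets CVaR apart from the spectra they wish to optimize.

This raises a question about the whole approach. Is the second variable a feature of the known algorithms, or must every agent that goes beyond CVaR pay for it? Counting real variables cannot settle the matter: $c$ takes countably many values, so one real number can encode $(s,c)$. We count memory states instead, and we let the agent use them in any way.

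This paper makes three contributions:

- We determine, up to constant factors and for all discount factors $\gamma\ge 1/2$, the memory needed by every bounded spectrum outside the Mean-CVaR family. Mean-CVaR is exactly the class of SRMs that avoids the cost of the second variable.
- We give a memory of size $O(\varepsilon^{-4})$ whose update depends on neither the MDP nor the objective. It reproduces every achievable return distribution within Wasserstein distance $\varepsilon$, at any horizon, and its size is optimal.
- We prove a sharp lower bound for randomized automata that track elapsed time and a running sum together. Storing these two numbers to accuracy $\varepsilon$ takes about $\varepsilon^{-2}$ states, but keeping them up to date takes about $\varepsilon^{-4}$.

## 2. Related Works

State augmentation for static risk was developed by Bäuerle & Ott (2011), Bäuerle & Rieder (2014) and Bäuerle & Glauner (2021). Remark 4.2 of the last paper attributes the one-variable reduction for CVaR to positive homogeneity. Moghimi & Ku (2025) and Pires et al. (2025) combine augmentation with distributional RL. These works show that particular real-valued summaries are sufficient.

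Finite summaries are usually obtained by discretization. Bastani et al. (2022) and Lazzati & Metelli (2025) round rewards in finite-horizon problems, and the latter use this to match return distributions with an error proportional to the horizon times the mesh. For discounted CVaR, the bound of Muni et al. (2026) gives $O(H/\varepsilon)$ budget values in our normalization. Kutay et al. (2026) study memory limits in POMDPs, where the need for memory comes from hidden states. To our knowledge, no earlier lower bound separates the memory needs of general SRMs from those of CVaR in discounted MDPs.

Our constructions use familiar devices: unbiased rounding, as in the categorical projection of Bellemare et al. (2017), discounting as random termination, and probabilistic counting (Morris, 1978). Nelson & Yu (2020) and Aden-Ali et al. (2022) bound the number of bits in approximate counters up to a constant factor. That factor is what we need to determine here, so a different argument is required.

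The analytic part of our proof adapts the weak-type estimate of Calderón & Zygmund (1952), in its parabolic form (Jones, 1964), and a duality argument of Davie & Øksendal (1982). Our decomposition is a version of the divisible sandpile (Levine & Peres, 2009). Combining a weak-type estimate with positivity to exclude concentration is an idea that appears in De Philippis & Rindler (2016). We prove the versions we use.

## 3. Preliminary Studies

### 3.1. Spectral Risk Measures

A spectrum is a non-increasing, left-continuous function $\phi:(0,1]\to\mathbb R_+$ with integral one. We assume that $L=\phi(0+)$ is finite. With $\Phi(u)=\int_0^u\phi$, the SRM of a variable $Z\in[0,1]$ is (Acerbi, 2002)

$$
\operatorname{SRM}_\phi(Z)=\int_0^1F_Z^{-1}(u)\phi(u)\,du=\int_0^1\bigl(1-\Phi(F_Z(z))\bigr)\,dz. \tag{1}
$$

It is $L$-Lipschitz in the Wasserstein distance $\mathrm w_1$ and $1$-Lipschitz in the supremum norm.

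Write $z^-=\min\{z,0\}$. Every SRM is a mixture $\int\operatorname{CVaR}_\alpha\,\mu(d\alpha)$. The function

$$
h_{\phi,Z}(z)=\int\Bigl(F_Z^{-1}(\alpha)+\tfrac1\alpha\bigl(z-F_Z^{-1}(\alpha)\bigr)^-\Bigr)\mu(d\alpha)
$$

is concave, non-decreasing and $L$-Lipschitz on $\mathbb R$. For every bounded $Z'$,

$$
\operatorname{SRM}_\phi(Z')\ge\mathbb E\,h_{\phi,Z}(Z'),\qquad\text{with equality for }Z'=Z. \tag{2}
$$

This follows by integrating the CVaR formula of Rockafellar & Uryasev (2000) against $\mu$ (see Moghimi & Ku, 2025, Section 3.1).

The *Mean-CVaR* family consists of the measures $\lambda\mathbb E+(1-\lambda)\operatorname{CVaR}_\alpha$ with $\lambda\in[0,1]$ and $\alpha\in(0,1)$. These are exactly the SRMs whose spectrum takes at most two values on $(0,1)$.

### 3.2. Markov Decision Process

A finite MDP has finitely many states, actions and reward values, and an initial state $x_0$. Rewards lie in $[0,1]$, and the discount factor is $\gamma\in[1/2,1)$. We put $H=1/(1-\gamma)$ and normalize the return:

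$$
G=\frac1H\sum_{t\ge0}\gamma^tR_t\in[0,1].
$$

The usual augmented variables are $s_t=H^{-1}\sum_{i<t}\gamma^iR_i$ and $c_t=\gamma^t$. A policy is *$\varepsilon$-optimal* if its value $\operatorname{SRM}_\phi(G)$ is within $\varepsilon$ of the supremum over all randomized history-dependent policies.

### 3.3. Finite-State Controllers

A *controller* consists of a finite memory set $\mathcal M$, an initial law on $\mathcal M$, and two kernels

$$
A_t\sim\pi(\cdot\mid X_t,M_t),\qquad M_{t+1}\sim U(\cdot\mid M_t,X_t,A_t,R_t,X_{t+1}).
$$

It may be designed with full knowledge of the MDP and unlimited computation. Discretized budgets, discretized risk levels and finite-precision recurrent networks are all controllers.

Let $\operatorname{Mem}_\phi(\varepsilon,\gamma)$ be the least $m$ such that every finite MDP with discount $\gamma$ has an $\varepsilon$-optimal controller with at most $m$ memory states. A *clocked* controller may let $\pi$ and $U$ depend on $t$, so it receives $c_t$ for free. The corresponding quantity is $\operatorname{Mem}^{\rm clock}_\phi(\varepsilon,\gamma)$. Throughout,

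$$
K=\min\{H,\varepsilon^{-2}\}.
$$

## 4. The Memory of a Spectral Risk Measure

Our main result is the following. The upper bound is proved in Appendices A and B, and the lower bound in Appendices C–F.

**Theorem 4.1.** *Let $\phi$ be a bounded spectrum outside the Mean-CVaR family. There are constants $C_1,C_2,\varepsilon_0>0$, depending only on $\phi$, such that for all $0<\varepsilon\le\varepsilon_0$ and $\gamma\in[1/2,1)$,*

$$
C_1\frac{K^{3/2}}{\varepsilon}\le\operatorname{Mem}_\phi(\varepsilon,\gamma)\le C_2\frac{K^{3/2}}{\varepsilon}.
$$

For comparison, we record the cost of a single variable. The Mean-CVaR upper bound below is an application of unbiased rounding. The other bounds are by-products of the proof of Theorem 4.1.

**Proposition 4.2.** *For every non-constant bounded spectrum and all sufficiently small $\varepsilon$, we have $\operatorname{Mem}^{\rm clock}_\phi(\varepsilon,\gamma)=\Theta_\phi(K^{1/2}/\varepsilon)$. If the spectrum is Mean-CVaR, the same holds for $\operatorname{Mem}_\phi(\varepsilon,\gamma)$.*

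Thus a free clock saves Mean-CVaR at most a constant factor, while it saves every other SRM a factor of order $K$. Since the expectation needs only one memory state, we obtain a complete classification.

**Corollary 4.3.** *Let $d=0$, $1$ or $2$ according to whether $\phi$ takes one, two, or at least three values on $(0,1)$. As $\varepsilon\to0$,*

$$
\log_2\ \sup_\gamma\operatorname{Mem}_\phi(\varepsilon,\gamma)=2d\log_2(1/\varepsilon)+O_\phi(1).
$$

Algorithm 1 attains the bound for $d=2$. It starts with $n$ live particles. At each step, each live particle dies with probability $1-\gamma$, and each dying particle scores with probability equal to the current reward. The fraction $\hat s$ that has scored replaces $s$, and the fraction $\hat c$ still alive replaces $c$.

> **Algorithm 1. The Particle Memory**
>
> **Initialize:** $(\hat s,\hat c)=(0,1)$.
>
> **On receiving reward $r$:**
> 1. Draw $D\sim\operatorname{Bin}(n\hat c,\,1-\gamma)$ and then $B\sim\operatorname{Bin}(D,r)$.
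> 2. Set $(\hat s,\hat c)\leftarrow(\hat s+B/n,\ \hat c-D/n)$.

**Theorem 4.4.** *The particle memory has $(n+1)(n+2)/2$ states. For every finite MDP and every history-dependent policy $\pi$, some stationary action rule on $(x,\hat s,\hat c)$ has a return $G$ with $\mathrm w_1(G,G^\pi)\le6/\sqrt n$.*

Hence $O(\varepsilon^{-4})$ states suffice for every objective that is Lipschitz in $\mathrm w_1$. By Theorem 4.1, this order cannot be improved, even with a memory tailored to each MDP.

## 5. Necessity of Both Variables

The lower bound has two parts. We first build a decision that can be made well only with knowledge of both $s$ and $c$. We then bound the memory needed to maintain that knowledge.

### 5.1. A Decision That Reveals Both Variables

In the lower-bound constructions we subtract $1/2$ from all rewards, so rewards and returns lie in $[-1/2,1/2]$. For now we allow a random initial state and continuous rewards and actions. Appendix F removes these conveniences.

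Fix $d\in\{1,2\}$ such that $\phi$ takes at least $d+1$ values on $(0,1)$. By left-continuity, there are continuity points $u_0<\dots<u_d$ of $\phi$ whose values $\ell_i=\phi(u_i)$ are strictly decreasing. Put $\kappa=\min_i(\ell_{i-1}-\ell_i)$. Choose $\rho>0$ so that each interval $[u_i-\rho,u_i+\rho]$ lies in $(0,1)$ and $|\phi-\ell_i|\le\kappa/8$ on it.

Let $q_1=0$ and, if $d=2$, let $q_2=1/4$. These points divide $[-1/2,1/2)$ into half-open intervals $J_0,\dots,J_d$. A *test process* has two branches.

- With probability $1-\rho$, it starts in a random absorbing state, chosen so that the return has CDF equal to $u_i$ on $J_i$.
- With probability $\rho$, it enters a *main branch*, which runs without decisions until it reaches a single query state.

The query state pays $0$, and the agent chooses $v\in[-1/20,1/20]^d$ there. The process then moves, uniformly at random, to one of $d+1$ absorbing states with per-step rewards

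$$
q_i+v_i\quad(1\le i\le d),\qquad-\frac14-\sum_{i=1}^dk_iv_i,\qquad\text{where }k_i=\frac{\ell_{i-1}+\ell_i}{2\ell_0}.
$$

Let $w$ be the return accumulated before absorption and $C$ the discount at absorption. An absorbing reward $r$ yields the return $w+Cr$. Outcome $i$ lands exactly on $q_i$ when $v_i$ equals

$$
v_i^*=\frac{q_i-w}{C}-q_i. \tag{3}
$$

Call $(w,C)$ *regular* if $|w|\le1/200$, and $C\ge0.99$ when $d=2$ or $C\ge1/4$ when $d=1$.

**Lemma 5.1.** *Let $\mathcal E$ be an event, determined on arrival at the query state, on which $(w,C)$ is regular. Conditionally on the main branch, every $\varepsilon$-optimal policy satisfies $\mathbb E[\mathbf 1_{\mathcal E}\|v-v^*\|_1]=O_\phi(\varepsilon)$.*

The proof is in Appendix C. The atoms of the first branch create kinks in the function $h$ of Equation 2, even when $\phi$ is smooth. This is why the loss is linear in the error.

**Example 1.** For $\frac13\operatorname{CVaR}_{1/3}+\frac23\operatorname{CVaR}_{2/3}$, the slopes are $(\ell_0,\ell_1,\ell_2)=(2,1,0)$. Under the utility with these slopes, an action $v$ loses $C\|v-v^*\|_1/6$. If $w=0$, then $v_1^*=0$ at all times, while $v_2^*=(1/C-1)/4$. The budget for the first threshold therefore does not determine the right action for the second.

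### 5.2. The Cost of Tracking

Counting the possible answers to the query gives at most about $\varepsilon^{-2}$ states. The rest of the bound comes from updating the answer online.

Let $T$ be an integer and $p=1/T$. Take independent variables $Y_0$ uniform on $[0,T]$, $\xi_0,\xi_1,\dots$ uniform on $[-1,1]$, and $N$ with $\mathbb P(N=j)=p(1-p)^j$ for $j\ge0$.

A *tracker* is a process $(M_j)$ on a finite set $\mathcal M$. Its initial state is drawn from a law depending on $Y_0$. The state $M_{j+1}$ is drawn, with fresh randomness, from a kernel that depends on $(M_j,\xi_j)$ but not on $j$. Given a function $a:\mathcal M\to\mathbb R$, set

$$
Y_{j+1}=Y_j+a(M_j)\xi_j,\qquad V_j=(j,Y_j).
$$

**Theorem 5.2.** *There is an absolute constant $\eta\le1/100$, with $1/\eta$ an integer, for which the following holds. Suppose that $T\ge1/\eta$, that $a$ takes values in $[1-\eta,1]$, and that $0<\Delta\le\eta\sqrt T$. If some map $\hat V:\mathcal M\to\mathbb R^2$ satisfies*

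$$
\mathbb P\bigl(\|V_N-\hat V(M_N)\|_\infty>\Delta\bigr)\le\eta,
$$

*then $|\mathcal M|\ge\sqrt\eta\,T^{5/2}/(168\Delta)$.*

The proof is in Appendix E, and its outline is as follows. Represent each memory state by the mean of the positions it stands for. Rounding errors then add in square, so a typical step is rounded by only about $\Delta/\sqrt T$. A unit cell that the representatives visit often must therefore contain about $\sqrt T/\Delta$ of them.

The difficulty is to show that they visit a constant fraction of all $T^2$ cells. The permitted error $\Delta$ spans many cells, so a tracker might try to live on a sparse set. We exclude this with a local limit theorem: after smoothing at the scale of one step, the law of the representative is close in total variation to the law of the true position, with the second coordinate taken modulo $T$.

## 6. Consequences for Common Spectra

Table 1 applies the results to the families used in the experiments of Moghimi & Ku (2025). The last column inverts the horizon-free bound.

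**Table 1.** Orders of growth for a fixed spectrum. Risk levels lie in $(0,1)$ and mixture weights are positive.

| Risk measure | States, $H\le\varepsilon^{-2}$ | States, $H\ge\varepsilon^{-2}$ | Worst loss with $m$ states |
|---|---|---|---|
| Expectation | $1$ | $1$ | $0$ |
| CVaR, alone or mixed with the mean | $H^{1/2}/\varepsilon$ | $\varepsilon^{-2}$ | $m^{-1/2}$ |
| Mixture with two or more CVaR levels | $H^{3/2}/\varepsilon$ | $\varepsilon^{-4}$ | $m^{-1/4}$ |
| Exponential spectrum | $H^{3/2}/\varepsilon$ | $\varepsilon^{-4}$ | $m^{-1/4}$ |
| Dual power spectrum, exponent $>1$ | $H^{3/2}/\varepsilon$ | $\varepsilon^{-4}$ | $m^{-1/4}$ |

Moghimi & Ku recommend adding weight on the mean to counter CVaR's blindness to success. This leaves the order of the memory unchanged. Adding a second CVaR level squares it at long horizons, and further levels affect only the constant.

## 7. Conclusion

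The two-variable augmentation behind QR-SRM cannot be compressed to the size of the CVaR augmentation for any bounded spectrum outside Mean-CVaR. A suitable randomized discretization of $(s,c)$ is optimal, up to constants, among all finite summaries of the history.

The results have three limitations. i) They are worst-case statements, and the hard MDPs have size polynomial in $H$ and $1/\varepsilon$. Particular environments may need much less memory. ii) We have not optimized the dependence of the constants on $\phi$, and the horizon-free construction uses randomness. iii) The bounds concern the size of a near-optimal controller. They do not address the time needed for the outer optimization over $h$.

## Impact Statement

This work is theoretical. It identifies how much internal state a risk-averse controller may require, which is relevant when such controllers are compressed or verified.

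## Appendix A. Proof of Theorem 4.4

Run Algorithm 1 alongside any policy, possibly one that observes the memory. Then $n\hat c_t\sim\operatorname{Bin}(n,\gamma^t)$. Given the past and $R_t$, the increment $n(\hat s_{t+1}-\hat s_t)$ has law $\operatorname{Bin}(n\hat c_t,R_t/H)$. Hence $\hat s_\infty-H^{-1}\sum_t\hat c_tR_t$ is the limit of a mean-zero martingale with variance at most $\sum_t\gamma^t/(nH)=1/n$. Also,

$$
\mathbb E\Bigl|\frac1H\sum_t(\hat c_t-\gamma^t)R_t\Bigr|\le\frac1H\sum_t\sqrt{\gamma^t/n}\le\frac2{\sqrt n}.
$$

Thus $\mathbb E|\hat s_\infty-G|\le3/\sqrt n$ under every policy.

We now use the standard occupation-measure argument (Altman, 1999). Under $\pi$, let $o(x,m,a)$ be the expected number of visits to $(x,m,a)$ while $\hat c>0$. The total is at most $nH$. Let the stationary rule choose $a$ with probability proportional to $o(x,m,a)$, and arbitrarily where this is undefined.

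The state occupation measures of $\pi$ and of this rule solve the same linear flow equations. The solution is unique, because $\hat c$ reaches $0$ almost surely from every state. The two policies therefore have the same law of $\hat s_\infty$. Applying the bound $3/\sqrt n$ to each proves the theorem. ∎

## Appendix B. The Upper Bounds

Choose an $\varepsilon$-optimal policy $\pi$ and let $h=h_{\phi,G^\pi}$. By Equation 2, it suffices to find a controller with $\mathbb Eh(G)\ge\mathbb Eh(G^\pi)-O_\phi(\varepsilon)$. Rescaling $\varepsilon$ then changes only the constants. *Unbiased rounding* to a grid means choosing one of the two neighbouring grid points so that the mean is preserved.

### B.1. Long Horizons

Theorem 4.4 with $n=\lceil\varepsilon^{-2}\rceil$ gives $O(\varepsilon^{-4})$ states.

The path $(\hat c_t)$ can be drawn in advance. Fix a path for which the conditional value of $\mathbb Eh(G)$ is at least its average. A clocked controller can hard-wire this path and store only $\hat s$, which takes $O(\varepsilon^{-2})$ states.

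### B.2. Short Horizons

We construct a controller with $O(H^{3/2}/\varepsilon)$ states, of which $O(H^{1/2}/\varepsilon)$ are possible at any given time. Together with B.1, this gives the upper bound in Theorem 4.1 and the clocked upper bound in Proposition 4.2. The grid follows the curvature of $h$, which avoids a logarithmic factor.

Rescale $h$ to be $1$-Lipschitz, and let $h'$ be its right derivative. Use $J=\lceil\log_2(1/\varepsilon)\rceil$ epochs of $n=\lceil H\rceil$ steps each. Put

$$
r_j=2^{-j},\qquad\varepsilon_j=\varepsilon\bigl(\sqrt{r_j}+\sqrt{\varepsilon/r_j}\bigr),\qquad B_j=\frac1H\sum_{t\ge jn}\gamma^tR_t.
$$

Then $0\le B_j\le r_j$ and $\sum_{j<J}\varepsilon_j\le7\varepsilon$.

**Construction.** The controller keeps a surrogate $y$ for the accumulated reward. Let $y_j$ be its value on entering epoch $j$, with $y_0=0$. If $y_j\in[ir_j,(i+1)r_j)$, define

$$
\omega_{ij}=h'(ir_j)-h'((i+4)r_j),\qquad k_{ij}=\Bigl\lceil r_j\sqrt n\Bigl(\frac{\omega_{ij}}{\varepsilon_j}+\frac1{\sqrt{\varepsilon_jr_j}}\Bigr)\Bigr\rceil,\qquad\delta=\frac{r_j}{k_{ij}}.
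$$

Round $y_j$ without bias to $\delta\mathbb Z$. During the epoch, round each term $\gamma^tR_t/H$ without bias to $\delta\mathbb Z$ and add it to $y$, saturating at $(i+3)r_j$. The memory is $(t,i,y)$, and it freezes after the last epoch.

**Size.** Since $y_{j+1}\le y_j+3r_j$, we have $0\le i\le6/r_j$. Concavity gives $\sum_i\omega_{ij}\le4$. At any time in epoch $j$, the number of pairs $(i,y)$ is therefore at most

$$
\sum_i(3k_{ij}+1)=O\Bigl(\frac1{r_j}+\frac{\sqrt n\,r_j}{\varepsilon_j}+\frac{\sqrt n}{\sqrt{\varepsilon_jr_j}}\Bigr)=O\Bigl(\frac1{r_j}+\frac{\sqrt{nr_j}}{\varepsilon}+\frac{\sqrt n}{\varepsilon^{3/4}r_j^{1/4}}\Bigr).
$$

As $r_j>\varepsilon$ for $j<J$, these bounds sum over $j$ to $O(\sqrt n/\varepsilon)$. Each epoch contains $n$ times, which gives the stated size.

**Error.** Consider any policy, possibly one that observes the memory, and condition on the history up to $y_j$. Let $\zeta_j$ be the sum of the $n+1$ rounding errors in epoch $j$. It has mean zero and second moment $\sigma^2\le n\delta^2$. Hence $\omega_{ij}\sigma\le\varepsilon_j$ and $\sigma^2\le\varepsilon_jr_j$. We have

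$$
(y_{j+1}+B_{j+1})-(y_j+B_j)=\zeta_j-O_j,
$$

where the overflow satisfies $0\le O_j\le\max\{\zeta_j-r_j,0\}\le\zeta_j^2/(4r_j)$. In particular, $|\zeta_j-O_j|\le|\zeta_j|$.

Both points on the left lie in $[ir_j,(i+4)r_j]$. Their $h$-values thus differ by $h'(ir_j)(\zeta_j-O_j)$, up to an error of at most $\omega_{ij}|\zeta_j|$. The expected difference has absolute value at most $2\varepsilon_j$. Telescoping, and using $B_J\le\varepsilon$, gives

$$
|\mathbb Eh(y_J)-\mathbb Eh(G)|\le15\varepsilon.
$$

Backward induction in the finite augmented MDP gives an action rule that maximizes $\mathbb Eh(y_J)$ over all policies. It loses at most $30\varepsilon$ in $\mathbb Eh(G)$. ∎

### B.3. Mean-CVaR

Here we may take $h(z)=\lambda z+\theta(z-q)^-$ up to an additive constant, with $q\in[0,1]$ and $\theta\le L$. Let $\delta=1/\lceil\sqrt K/\varepsilon\rceil$. Obtain $b_0$ from $q$, and $b_{t+1}$ from $(b_t-R_t/H)/\gamma$, by unbiased rounding to $\delta\mathbb Z$. From the first time $\tau$ at which $b_\tau\notin[0,1]$, remember only the side of the exit. This takes $1/\delta+3$ states.

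The process $\hat q_t=s_t+\gamma^tb_t$, stopped at $\tau$, is a martingale with mean $q$. Each unrounded update moves a grid point by at most $2/H$, so its rounding variance is at most $\min\{\delta^2,2\delta/H\}$. Under every policy,

$$
\mathbb E(\hat q_\tau-q)^2\le\delta^2+\min\{H\delta^2,2\delta\}=O(\varepsilon^2).
$$

The quantity $(G-\hat q_\tau)^-$ equals $G-s_\tau-\gamma^\tau b_\tau$ after an exit above $1$. It equals zero otherwise, including when $\tau=\infty$. Hence $\lambda G+\theta(G-\hat q_\tau)^-$ is an ordinary discounted return in the finite augmented MDP. A stationary rule maximizes its expectation, and this rule loses $O(L\varepsilon)$ in $\mathbb Eh(G)$. ∎

## Appendix C. Proof of Lemma 5.1

Let $h$ be a continuous function with slope $\ell_i$ on $J_i$. Suppose that $(w,C)$ is regular. Then $v^*$ is an available action. Put $x_i=C(v_i-v_i^*)$, so that $|x_i|\le1/10$. Outcome $i$ has return $q_i+x_i$, and

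$$
h(q_i+x_i)=h(q_i)+\frac{\ell_{i-1}+\ell_i}2x_i-\frac{\ell_{i-1}-\ell_i}2|x_i|.
$$

For every action, the last outcome has return at most $1/200-3/80<0$, where $h$ has slope $\ell_0$. Relative to $v^*$, this return is shifted by $-\sum_ik_ix_i$. The choice of $k_i$ makes the linear terms cancel.

Let $G$ be the return of the given policy in the main branch. Let $G'$ be the return when its action is replaced by $v^*$ on $\mathcal E$. With $S=\mathbb E[\mathbf 1_{\mathcal E}\sum_i|x_i|]/(d+1)$, and since $k_i\le1$,

$$
\mathbb Eh(G')-\mathbb Eh(G)\ge\kappa S/2,\qquad\mathbb E|G'-G|\le2S.
$$

On $J_i$, the CDFs of the overall returns are $(1-\rho)u_i+\rho F_G$ and $(1-\rho)u_i+\rho F_{G'}$. Both lie within $\rho$ of $u_i$. By Equation 1, the replacement increases the SRM by $\rho\int\theta(z)(F_G-F_{G'})(z)\,dz$ for a function $\theta$ with $|\theta-h'|\le\kappa/8$. Therefore

$$
\varepsilon\ge\rho\Bigl(\mathbb Eh(G')-\mathbb Eh(G)-\frac\kappa8\mathbb E|G'-G|\Bigr)\ge\frac{\rho\kappa S}4.
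$$

Since $C\ge1/4$ on $\mathcal E$, the lemma follows. ∎

## Appendix D. A Bounded Test Function

Let $T\ge2$ and $p=1/T$. Equip $\Omega=\mathbb Z\times(\mathbb R/T\mathbb Z)$ with the product of counting and Lebesgue measure. With $\xi$ uniform on $[-1,1]$, define

$$
Pg(t,y)=\mathbb Eg(t,y+\xi),\qquad\Lambda=\mathrm{Id}-P,
$$

$$
\mathcal Rg(t,y)=p\sum_{n\ge0}(1-p)^nP^ng(t+n,y),\qquad\mathcal S=T\Lambda\mathcal R.
$$

These operators are bounded on $L^1$, $L^2$ and $L^\infty$. The point of the next lemma is that its constant does not depend on $T$.

**Lemma D.1.** *For every $\Gamma\subset\Omega$ of finite measure, there is a function $g$ with $0\le g\le\mathbf 1_\Gamma$, $\int g\ge|\Gamma|/2$ and $\|\mathcal Sg\|_\infty\le72$.*

*Proof.* The adjoint is $\mathcal S^*=\Lambda(\mathrm{Id}-Q)^{-1}$, where $Qv(t,y)=(1-p)Pv(t-1,y)$. On each Fourier mode in $y$, the operator $P$ acts as a number $\lambda=\sin\theta/\theta\in[-1/4,1]$. Thus

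$$
\|\mathcal S^*\|_{2\to2}\le\sup_\lambda\frac{1-\lambda}{1-(1-p)|\lambda|}\le2.
$$

We first prove a weak-type bound. Let $A\ge0$ be integrable and let $s>0$. The map $v\mapsto\max\{A+Qv-s,0\}$ is a contraction on the non-negative functions in $L^1$. Let $v$ be its fixed point, and put

$$
B=\min\{A+Qv,s\}=A-(\mathrm{Id}-Q)v.
$$

Then $0\le B\le s$, $\int B=\int A-p\int v\le\|A\|_1$, and $\mathcal S^*A=\mathcal S^*B+\Lambda v$.

The set $\{B=s\}$ has measure at most $\|A\|_1/s$. If neither $(t,y)$ nor $(t+1,y)$ belongs to it, then $v(t,y)=0$ and $(1-p)Pv(t,y)<s$, so $|\Lambda v(t,y)|\le2s$. Moreover, $\|\mathcal S^*B\|_2^2\le4s\|A\|_1$. Chebyshev's inequality now gives $|\{|\mathcal S^*A|>3s\}|\le6\|A\|_1/s$. Splitting a signed $A$ into its positive and negative parts yields

$$
|\{|\mathcal S^*A|>6s\}|\le6\|A\|_1/s. \tag{4}
$$

Assume $|\Gamma|>0$, since otherwise $g=0$ works. The set $\mathcal C=\{g:0\le g\le\mathbf 1_\Gamma,\ \int g\ge|\Gamma|/2\}$ is convex and weakly compact in $L^2$. If the lemma fails, then $\mathcal S\mathcal C$ is disjoint from the closed convex set $\{f\in L^2:|f|\le72\}$. Strict separation gives a non-zero $A\in L^2$ with

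$$
\inf_{g\in\mathcal C}\int g\,\mathcal S^*A>72\|A\|_1.
$$

In particular, $A\in L^1$. By Equation 4 with $s=12\|A\|_1/|\Gamma|$, we have $|\mathcal S^*A|\le72\|A\|_1/|\Gamma|$ on at least half of $\Gamma$. The indicator of that part belongs to $\mathcal C$ and contradicts the last display. ∎

## Appendix E. Proof of Theorem 5.2

In this appendix, all implicit constants are absolute and independent of $\eta$. Discard memory states that are never visited. For a sequence $(X_j)$ independent of $N$, write

$$
\langle X_j\rangle=\sum_{j\ge0}p(1-p)^j\,\mathbb EX_j=\mathbb EX_N.
$$

Shifting the index gives

$$
(1-p)\langle X_{j+1}\rangle=\langle X_j\rangle-p\,\mathbb EX_0. \tag{5}
$$

**Step 1: The tracker is accurate along the whole path.** Let $\bar V(m)$ be a coordinatewise median of $V_N$ given $M_N=m$. Fix a coordinate, and let $B_j$ be that coordinate of $V_j-\bar V(M_j)$. If $\bar V(m)$ and $\hat V(m)$ differ by more than $\Delta$ in this coordinate, then $\hat V$ fails with conditional probability at least $1/2$ at $m$. Hence $\mathbb P(|B_N|>2\Delta)\le3\eta$.

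We run Lévy's maximal argument backwards from $N$. On $\{N\ge k\}$, the difference $B_N-B_{N-k}$ is determined by the last $k$ transitions $(M_{N-k},\xi_{N-k},\dots,\xi_{N-1},M_N)$. Given $N\ge k$, the index $N-k$ has the law of $N$. The kernel does not depend on time, so, given $M_{N-k}$, these transitions are independent of $V_{N-k}$. Thus $B_{N-k}$ has conditional median zero given $N\ge k$ and the last $k$ transitions.

On the event that $k\le N$ is the least index with $|B_N-B_{N-k}|>2\Delta$, it follows that $|B_N|>2\Delta$ with conditional probability at least $1/2$. These events are disjoint, so their union has probability at most $6\eta$. Therefore $\mathbb P(\max_{j\le N}|B_j|>4\Delta)\le9\eta$.

Let $I_j$ be the indicator that $\|V_i-\bar V(M_i)\|_\infty\le4\Delta$ for all $i\le j$. Using both coordinates and Equation 5,

$$
\mathbb EI_0\ge\langle I_j\rangle\ge1-18\eta,\qquad\langle I_j-I_{j+1}\rangle=\frac{p(\mathbb EI_0-\langle I_j\rangle)}{1-p}=O(\eta p). \tag{6}
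$$

**Step 2: Individual rounding errors are small.** Define $z(m)=\mathbb E[V_N\mid M_N=m,\ I_N=1]$, with $z(m)=\bar V(m)$ if the condition has probability zero. Put $Z_j=z(M_j)$ and $D_j=V_j-Z_j$. When $I_j=1$, the Euclidean norm satisfies $|D_j|\le12\Delta$. The rounding error

$$
W_j=(u_j,e_j)=D_{j+1}-D_j=Z_j+(1,a(M_j)\xi_j)-Z_{j+1}
$$

is a function of $(M_j,\xi_j,M_{j+1})$. Given the past, the law of this triple depends only on $M_j$. By the definition of $z$, every bounded function $\Psi$ therefore satisfies

$$
\langle I_jD_j\Psi(M_j,\xi_j,M_{j+1})\rangle=0. \tag{7}
$$

Let $W_j'=W_j\mathbf 1\{|W_j|\le24\Delta\}$, which equals $W_j$ when $I_{j+1}=1$. By Equation 7,

$$
\begin{aligned}
\langle I_j|D_j|^2\rangle+\langle I_j|W_j'|^2\rangle&=\langle I_j|D_j+W_j'|^2\rangle\\
&\le\langle I_{j+1}|D_{j+1}|^2\rangle+(36\Delta)^2\langle I_j-I_{j+1}\rangle.
\end{aligned}
$$

Equations 5 and 6 now give

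$$
\langle I_{j+1}|W_j|^2\rangle=O(p\Delta^2)=O(\eta^2). \tag{8}
$$

**Step 3: The representatives nearly satisfy the heat equation.** For a bounded function $g$ on $\Omega$, define $\tilde g$ on $\mathbb R^2$ as follows. Extend $g$ periodically in $y$, convolve in $y$ with the probability density $k(y)=\frac32(1-|y|)^2\mathbf 1\{|y|\le1\}$, and interpolate linearly in $t$. Since $k''=3\cdot\mathbf 1_{[-1,1]}-6\delta_0$, we have $\partial_y^2\tilde g=-6\widetilde{\Lambda g}$.

Define two densities on $\Omega$ by

$$
\int g\,\nu=\langle I_j\tilde g(Z_j)\rangle,\qquad\nu_0(t,y)=p^2(1-p)^t\mathbf 1\{t\ge0\}.
$$

Then $\nu\ge0$ and $\int\nu\le1=\int\nu_0$. We claim that

$$
\Bigl|\int g\,(\nu-\nu_0)\Bigr|=O(\eta)\qquad\text{whenever }\|g\|_\infty\le1\text{ and }\|\mathcal Sg\|_\infty\le1. \tag{9}
$$

Let $f=\mathcal Rg$. Then $|f|\le1$, $|\Lambda f|\le p$, and $f(t,\cdot)=pg(t,\cdot)+(1-p)Pf(t+1,\cdot)$. These facts imply $|f(t,\cdot)-f(t+1,\cdot)|\le3p$. Consequently,

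$$
|\tilde f|\le1,\qquad|\partial_y^2\tilde f|\le6p,\qquad|\partial_y\tilde f|=O(\sqrt p),\qquad|\partial_t\tilde f|\le3p,
$$

where the third bound follows from the first two by Taylor's formula. Also, for all real $t$ and $y$,

$$
\tilde f(t,y)=p\tilde g(t,y)+(1-p)\,\mathbb E\tilde f(t+1,y+\xi).
$$

Replacing $\xi$ by $a\xi$ with $a\in[1-\eta,1]$ changes the last expectation by $O(\eta p)$, because $\xi$ has mean zero. Evaluate the identity at $Z_j$, multiply by $I_j$, and use Equation 6:

$$
\langle I_j\tilde f(Z_j)\rangle-p\int g\,\nu=(1-p)\langle I_{j+1}\tilde f(Z_{j+1}+W_j)\rangle+O(\eta p). \tag{10}
$$

Next, expand

$$
\tilde f(Z_{j+1}+W_j)=\tilde f(Z_{j+1})+\partial_y\tilde f(Z_{j+1})\,e_j+O(pe_j^2+p|u_j|).
$$

By Equation 8 and Cauchy–Schwarz, the remainder contributes $O(\eta p)$ to Equation 10. In the linear term, write $e_j=D_{j+1}^y-D_j^y$, where the superscript denotes the second coordinate. Equations 5–7 and $\Delta\sqrt p\le\eta$ give

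$$
\begin{aligned}
\langle I_{j+1}\partial_y\tilde f(Z_{j+1})D_{j+1}^y\rangle&=-\frac p{1-p}\mathbb E[I_0\partial_y\tilde f(Z_0)D_0^y]=O(\eta p),\\
\langle I_{j+1}\partial_y\tilde f(Z_{j+1})D_j^y\rangle&=-\langle(I_j-I_{j+1})\partial_y\tilde f(Z_{j+1})D_j^y\rangle=O(\eta p).
\end{aligned}
$$

Apply Equation 5 to $I_j\tilde f(Z_j)$ and divide Equation 10 by $p$. We obtain

$$
\int g\,\nu=\mathbb E[I_0\tilde f(Z_0)]+O(\eta)=\mathbb E\tilde f(0,Y_0)+O(\eta).
$$

The second equality uses Equation 6 and $I_0|D_0|\le12\Delta$. Since $Y_0$ is uniform on a full period, $\mathbb E\tilde f(0,Y_0)=\int g\,\nu_0$. This proves Equation 9.

**Step 4: The local limit theorem.** The set $\Gamma=\{\nu_0-\nu>\sqrt\eta\,p^2\}$ has finite measure. Take $g$ from Lemma D.1 and apply Equation 9 to $g/72$. This gives $\sqrt\eta\,p^2|\Gamma|/2=O(\eta)$, and hence $\int_\Gamma\nu_0\le p^2|\Gamma|=O(\sqrt\eta)$.

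Outside $\Gamma$, the positive part of $\nu_0-\nu$ is at most

$$
\min\{\nu_0,\sqrt\eta\,p^2\}\le\eta^{1/4}p\sqrt{\nu_0},
$$

whose integral is at most $2\eta^{1/4}$. The positive part of $\nu_0-\nu$ thus has integral $O(\eta^{1/4})$. The same holds for the positive part of $\nu-\nu_0$, because $\int\nu\le\int\nu_0$. Hence

$$
\|\nu-\nu_0\|_1=O(\eta^{1/4}). \tag{11}
$$

**Step 5: Counting states.** Put $\delta=\Delta\sqrt{p/\eta}\le1$. Equations 6 and 8, with Markov's inequality, give

$$
\langle I_j\mathbf 1\{|W_j|\le\delta\}\rangle\ge1-O(\eta).
$$

If $|W_j|\le\delta$, then $Z_j+(1,a(M_j)\xi_j)$ lies within $\delta$ of some $z(m)$ with $\|z(m)-Z_j\|_\infty\le2$. For each such $m$, this has probability at most $2\delta$ given the past. Define on $\Omega$

$$
g(t,y)=\min\bigl\{1,\ 2\delta\cdot\#\{m:\|z(m)-(t,y)\|_\infty\le3\}\bigr\},
$$

with the second coordinate taken modulo $T$. The value $\tilde g(Z_j)$ is an average of values of $g$ within sup-distance $1$ of $Z_j$. It therefore bounds the conditional probability that $|W_j|\le\delta$. Each $m$ is counted on a set of measure at most $7\cdot6$, so $\int g\le84\delta|\mathcal M|$. By Equation 11,

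$$
1-O(\eta)\le\int g\,\nu\le84\delta p^2|\mathcal M|+O(\eta^{1/4}).
$$

For a small enough absolute constant $\eta$, this gives $|\mathcal M|\ge T^2/(168\delta)=\sqrt\eta\,T^{5/2}/(168\Delta)$. ∎

## Appendix F. The Lower Bounds

Fix $\eta$ from Theorem 5.2. Implicit constants now depend only on $\phi$. Let $T=\lfloor\kappa_0K\rfloor$, where $\kappa_0\le\eta^2/8$ will be chosen in F.3. Until F.5, assume that $T\ge1/\eta$.

### F.1. The Main Branch

Put

$$
n=\Bigl\lfloor\frac{\eta^2H}{4T}\Bigr\rfloor\ge2,\qquad\beta=\gamma^n,\qquad\omega=\frac{\beta^T(\gamma-\beta)}2.
$$

Then $\eta^2H/8\le nT\le\eta^2H/4$. The main branch of the test process runs as follows.

1. It draws $Y_0$ uniformly from $[0,T]$ and pays $\omega Y_0/(1-\beta^T)$ for $nT$ steps. This reward is at most $1/2$, since $1-\beta^T\ge T\beta^T(1-\beta)$.
2. It enters a single *hub* state, which pays $0$.
3. From the hub, it moves to the query state with probability $1/T$. Otherwise it draws a fresh $\xi_j$ uniformly from $[-1,1]$, pays $\xi_j/2$ for $n-1$ steps, and returns to the hub.

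The states used between two hub visits record only the current draw and the position within that block. If $N$ is the number of completed blocks, then

$$
w=\omega\Bigl(Y_0+\sum_{j<N}\beta^j\xi_j\Bigr),\qquad C=\gamma^2\beta^{T+N}. \tag{12}
$$

Let $\mathcal E=\{N\le T/\eta\}$. Its complement has probability at most $e^{-1/\eta}\le\eta/2$. On $\mathcal E$, absorption occurs at time $n(T+N)+2\le\eta H$. Hence $C\ge1-\eta$ and $|w|\le\eta/2$, so $(w,C)$ is regular. We also have

$$
|\log\beta|\ge\frac nH\ge\frac{\eta^2}{8T},\qquad\omega\ge\frac{\beta^{T+1}(n-1)}{2H}\ge\frac{\eta^2}{64T}. \tag{13}
$$

### F.2. Passing to a Finite MDP

Round the random draws, and restrict the query action to a grid, finely enough that every reward changes by at most $\varepsilon$. Prepend an initial state that pays $0$, which multiplies all returns by $\gamma\ge1/2$. The result is a finite MDP of size polynomial in $H$ and $1/\varepsilon$.

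A controller for this MDP can act in the continuous process by rounding its observations. Conversely, any policy for the continuous process can be imitated in the finite MDP: resample the exact draws given the rounded ones, and round the action. Apart from the factor $\gamma$, each simulation changes the return by at most $\varepsilon$. An $\varepsilon$-optimal controller for the finite MDP is therefore $4\varepsilon$-optimal in the continuous process. We work with such a controller below.

### F.3. The Lower Bound in Theorem 4.1

Take $d=2$. Let $M_j$ be the controller's memory at the hub after $j$ blocks, defined for all $j$ by letting the blocks continue forever. The hub is a single state and the controller has no clock, so $(M_j)$ is a tracker.

The query action is drawn from a law that depends only on $M_N$. By Lemma 5.1, choosing the best action for each memory state gives a map $v(m)$ with

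$$
\mathbb E\bigl[\mathbf 1_{\mathcal E}\|v(M_N)-v^*\|_1\bigr]=O(\varepsilon).
$$

Equation 3 can be inverted:

$$
C=\frac1{1+4(v_2^*-v_1^*)},\qquad w=-Cv_1^*.
$$

These formulas are Lipschitz on the action box. Applying them to $v(m)$ gives estimates $\hat C(m)$ and $\hat w(m)$ with expected error $O(\varepsilon)$ on $\mathcal E$.

Let $a(m)$ be $\hat C(m)/(\gamma^2\beta^T)$ clipped to $[1-\eta,1]$. On $\mathcal E$, the value $\beta^N$ lies in this interval, so

$$
\mathbb E\bigl[\mathbf 1_{\mathcal E}|a(M_N)-\beta^N|\bigr]=O(\varepsilon).
$$

Define $Y_j$ from this function $a$ as in Section 5.2. By Equation 12 and the inequality $\mathbb P(N>j)\le T\,\mathbb P(N=j)$,

$$
\mathbb E\Bigl[\mathbf 1_{\mathcal E}\Bigl|Y_N-\frac w\omega\Bigr|\Bigr]\le\sum_{j\le T/\eta}\mathbb P(N>j)\,\mathbb E|a(M_j)-\beta^j|=O(\varepsilon T).
$$

Set $\hat V(m)=\bigl(\log a(m)/\log\beta,\ \hat w(m)/\omega\bigr)$. By Equation 13,

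$$
\mathbb E\bigl[\mathbf 1_{\mathcal E}\|V_N-\hat V(M_N)\|_\infty\bigr]\le C_0\,\varepsilon T,
$$

where $C_0$ depends on $\phi$ but not on $\kappa_0$.

Take $\Delta=2C_0\varepsilon T/\eta$. By Markov's inequality and the bound on $\mathbb P(\mathcal E^c)$, the error exceeds $\Delta$ with probability at most $\eta$. Choose $\kappa_0=\min\{\eta^2/8,\ \eta^4/(4C_0^2)\}$. Since $T\le\kappa_0\varepsilon^{-2}$, we have $\Delta\le\eta\sqrt T$. Theorem 5.2 yields

$$
|\mathcal M|=\Omega(T^{3/2}/\varepsilon)=\Omega(K^{3/2}/\varepsilon).
$$

### F.4. The Lower Bound in Proposition 4.2

Take $d=1$ and a clocked controller. Append the block index $j$ to its memory, and freeze the pair once $j=T/\eta$. The time of each hub visit is determined by $j$. This gives a tracker with at most $|\mathcal M|(T/\eta+1)$ states that agrees with the controller on $\mathcal E$.

On $\mathcal E$, the counter determines $C$ exactly. Lemma 5.1 and $w=-Cv_1^*$ then give an estimate of $w$ with expected error $O(\varepsilon)$ on $\mathcal E$. The rest of F.3 applies unchanged, so $|\mathcal M|(T/\eta+1)=\Omega(T^{3/2}/\varepsilon)$. Hence $|\mathcal M|=\Omega(K^{1/2}/\varepsilon)$. The same bound holds for controllers without a clock.

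### F.5. Bounded Horizons

Suppose finally that $T<1/\eta$. For small enough $\varepsilon$, this forces $H\le H_0$ for a constant $H_0$ depending only on $\phi$. Both lower bounds then reduce to $\Omega(1/\varepsilon)$.

Take $d=1$. Let the main branch pay one reward, uniform on $[0,1/100]$, and then move to the query state. Make the process finite as in F.2. Here $C=\gamma^2\ge1/4$ and $|w|\le1/200$, so $(w,C)$ is always regular.

The target $v_1^*=-w/\gamma^2$ is uniform on an interval of length at least $1/(100H_0)$. Any estimate of it from $m$ memory states has expected error at least $1/(400H_0m)$, with or without a clock. Lemma 5.1 gives $m=\Omega(1/\varepsilon)$. This completes the proofs of Theorem 4.1 and Proposition 4.2. ∎
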